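\documentclass{article}
\usepackage{mathtools,amssymb,amsmath,amsthm}
\usepackage{algorithmicx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cleveref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\size}[1]{\left\lvert#1\right\rvert}
\newcommand{\lo}{\rho^-}
\newcommand{\hi}{\rho^+}
\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{A Permutation-Stable $2$-Approximation Algorithm for Metric $k$-Center in a Constant Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
In data-distributed metric $k$-center, $n$ points are spread over machines that can measure distances only between points they hold, and $k$ centers must be chosen to minimize the covering radius. An algorithm is permutation-stable, or pseudo-deterministic, if the ordered input determines its output.

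We give a permutation-stable $2$-approximation algorithm in the massively parallel computation model (MPC). It takes $O(1)$ rounds with high probability and uses $O(k^2n^{\delta})$ additional memory per machine, for any constant $\delta>0$. Its random bits affect the number of rounds but never the solution. They cannot be removed: over a wide range of parameters, deterministic algorithms need $\Omega(k)$ rounds for any ratio below $3$. The algorithm comes from a general method that combines a slow deterministic algorithm and a fast randomized one into a fast algorithm with a fixed output. The method also disproves a conjecture of Carolan, Gilani and Vempati on parallel query complexity.
\end{abstract}

\section{Introduction}
In data-distributed models such as massively parallel computation (MPC)~\cite{bks}, no machine sees the whole input and the main cost is the number of rounds. The sequential algorithms for metric $k$-center~\cite{gonzalez,hs} have two useful properties. Their ratio $2$ is optimal unless $\mathrm{P}=\mathrm{NP}$~\cite{hn}, and they return the same clustering every time. However, they choose the centers one at a time. We ask whether both properties can be kept in a constant number of rounds.

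For general metrics, a deterministic two-round algorithm has ratio $4$~\cite{malkomes}. Random sampling gives a constant ratio with small memory~\cite{eim}, and it gives ratio $2+\epsilon$~\cite{im,hz}, but the centers then change from one execution to the next. Algorithms whose memory is smaller than $k$ are known for Euclidean inputs~\cite{cggj}, and they rely on coordinates.

Aghamolaei and Ghodsi~\cite{ag} proposed to order the points and let the machines agree on a relaxed form of the lexicographically first solution. They called an algorithm \emph{permutation-stable} if it returns the same solution whenever the ordering is the same, and they stated that a deterministic constant-round algorithm of this kind has ratio $2$. We show that no deterministic algorithm can have this guarantee, and that the lexicographically first solution is out of reach even with randomness. Nevertheless, a permutation-stable constant-round $2$-approximation exists.

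Randomized algorithms with a fixed output are known as \emph{pseudo-deterministic}~\cite{gg}. A parallel algorithm of this kind exists for bipartite matching~\cite{ggr}, but in communication complexity a fixed output can increase the cost exponentially~\cite{goos}. Fixing the seed of a sampling algorithm does not solve our problem, because the result is deterministic and our lower bound applies to it.

We obtain seeds by hashing the sequence of centers chosen by Gonzalez's algorithm. If one of these seeds makes a sampling algorithm succeed, we return its solution. If the seeds keep failing, then the sequence belongs to a short list that can be found by random experiments. In that case we learn many centers at once, without computing them one by one.

Taking randomness from the input goes back to Goldreich and Wigderson~\cite{gw}. The principle that a computation either supplies pseudorandomness or can be reconstructed quickly underlies the generator of Chen and Tell~\cite{ct} and the pseudo-deterministic construction of primes~\cite{clors}. We apply this principle to rounds. Here it needs no hardness assumption and works on every input.

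\Cref{sec:contrib} lists the results and \Cref{sec:pre} gives the definitions. The algorithm is in \Cref{sec:alg}, the lower bounds are in \Cref{sec:lower}, and two further applications are in \Cref{sec:other}.

\subsection{Contributions}\label{sec:contrib}
Our main result, \Cref{thm:main}, is a constant-round algorithm that always returns the same $2$-approximate solution on the same ordered input. It allows arbitrary real distances and needs no estimate of the optimal radius. With $L$ machines of memory $m$, it requires $k^2n^\delta=O(m)$. This includes the range $k^2L=O(m)$ of~\cite{ag} whenever $L=n^{\Omega(1)}$. \Cref{table:results} compares it with earlier work.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Algorithm & Ratio & Additional memory & Fixed output\\
\hline\hline
deterministic~\cite{malkomes} & $4$ & $O(kL)$ & yes\\
randomized~\cite{eim} & $O(1)$ & $\poly(k)\,n^\delta$ & no\\
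randomized~\cite{im} & $2+\epsilon$ & $\tilde O(k\sqrt n)$ & no\\
randomized~\cite{hz} & $2+\epsilon$ & $\tilde O(kL)$ & no\\
\Cref{thm:main} & $2$ & $O(k^2n^\delta)$ & yes\\
\hline
\end{tabular}
\caption{Constant-round MPC algorithms for $k$-center in general metrics.}
\label{table:results}
\end{table}

Two lower bounds explain the form of this result. Suppose that the total memory is linear and $k^2m\leq n^{1-\Omega(1)}$. Then deterministic algorithms with ratio below $3$ need $\Omega(k)$ rounds (\Cref{thm:det}). So do randomized algorithms that return the solution of Gonzalez's algorithm or the lexicographically first maximal independent set of a disk graph (\Cref{thm:lex}).

The step that fixes the output, \Cref{thm:general}, applies to search problems in general. It also gives few-round pseudo-deterministic communication protocols (\Cref{cor:comm}) and a counterexample to Conjecture~7 of~\cite{cgv} (\Cref{cor:query}).

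The $k$-center algorithm uses one small table that depends only on $n$, $k$ and $\delta$. A random table works for all inputs simultaneously, except with exponentially small probability. One machine can also find a table by exhaustive search within its memory. Given the table, all local computations take polynomial time. We do not know a deterministic polynomial-time construction of it.

\subsection{Preliminaries}\label{sec:pre}
We assume that $1\leq k<n$ and that $n$ is large in terms of $\delta$. Logarithms are binary, $[j]=\{1,\ldots,j\}$, and $\avg$ denotes a uniform average.

\subsubsection{Metric $k$-Center}
The input is a set $S$ of $n$ distinct points with a metric $\dist$. Let $r^*$ be the least radius for which $k$ balls centered in $S$ cover $S$. A \emph{certified solution} is a triple $(C,P,\rho)$ with $C,P\subseteq S$ such that
\begin{itemize}
\item $\size C\leq k$ and every point of $S$ is within distance $\rho$ of $C$, and
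\item $\size P=k+1$ and all distances within $P$ are at least $\rho$.
\end{itemize}
Two points of $P$ share an optimal center, so $\rho\leq 2r^*$.

The points have indices $1,\ldots,n$. Gonzalez's algorithm starts from the first point $z_1$ and lets $z_{j+1}$ be the point farthest from $\{z_1,\ldots,z_j\}$, breaking ties by the smallest index. The sequence $z_1,\ldots,z_{k+1}$ gives a certified solution with $C=\{z_1,\ldots,z_k\}$ and $\rho=\dist(z_{k+1},C)$.

\subsubsection{Disk Graph}
The disk graph $H(\rho,S)$ joins the points at distance at most $\rho$. For an independent set $I$ of this graph, $U(I)$ denotes the set of points with no point of $I$ within distance $\rho$. To \emph{scan} a sequence of points is to visit them in order, adding a point to $I$ if it lies in the current $U(I)$ and $\size I\leq k$.

\subsubsection{Massively Parallel Computation (MPC)}
Each of $L\leq n$ machines starts with $O(n/L)$ points. In a round, the machines compute locally and then exchange messages that fit in their memories. A point, an index or a distance takes $O(1)$ words. The only access to the metric is that a machine can evaluate the distance between two points it holds. We begin by sending point $i$ to machine $\lceil iL/n\rceil$, so the initial partition has no effect on the output.

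Let $a$ be an integer constant, chosen in the proof of \Cref{thm:main}. Let $q$ be the smallest power of two with $q^a\geq n$, and let $\Sigma=\{0,1\}^{\log q}$. Arrange the machines as the leaves of a $q$-ary tree of depth at most $a$, with each inner node simulated by its leftmost leaf. In $O(a)$ rounds and $O(aqw)$ additional memory, the first machine can broadcast $w$ words, obtain $w$ sums or maxima, or fetch $w$ points by index. It can also fetch $w$ points by their ranks in a subset whose members the machines recognize: counts are passed up the tree and offsets are passed down.

\subsubsection{Hashing and Sampling}
We use two known results. The first is the \emph{leftover hash lemma}~\cite{iz}. Let $G$ be uniform in a family of functions into $\Sigma$, and suppose any two distinct arguments collide with probability at most $1/q+\gamma$. If $w$ is uniform in a set $Y$, then $(G,G(w))$ is within total variation distance $\frac12\sqrt{q/\size Y+q\gamma}$ of uniform.

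The second is \emph{sampling by expander walks}~\cite{gillman}. For every $b$ and every $T\geq c\,\varepsilon^{-2}\log(2/\eta)$, where $c$ is an absolute constant, $b+O(T)$ random bits describe a sequence of $T$ elements of $\{0,1\}^b$ with the following property. For each fixed subset of $\{0,1\}^b$, with probability at least $1-\eta$, the fraction of the sequence in the subset is within $\varepsilon$ of the density of the subset. Each element can be computed in polynomial time and $O(b+T)$ space.

\section{A Permutation-Stable MPC Algorithm for $k$-Center}\label{sec:alg}
First, we design a constant-round $2$-approximation that uses only $O(\log n)$ random bits. Then, we replace these bits with hash values of the centers of Gonzalez's algorithm. We use the following zero-error form of the definition in~\cite{ag}.

\begin{definition}[Permutation-Stable Algorithm]
A randomized algorithm with fixed parameters is permutation-stable if all of its executions on the same ordered input return the same solution.
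\end{definition}

\subsection{Sampling with a Short Seed}
The sample-and-prune method~\cite{kmvv,im} scans a random sample and discards the covered points. We use samples of size $s=(k+1)q^2$. A sample is described by an $s\times a$ matrix over $\Sigma$, and we draw each column from a table. As in~\cite{newman,cdp}, a union bound shows that a small table suffices. It is enough to consider graphs on $sq+1$ vertices.

\begin{definition}[Good Table]
A pattern consists of a graph on $([s]\times\Sigma)\cup\{*\}$ and an integer $j\in[k+1]$. Given a column $c\in\Sigma^s$, visit $(1,c_1),\ldots,(s,c_s),*$ in order. Select a vertex if it has no selected neighbor and fewer than $j$ vertices have been selected. The pattern accepts $c$ if $*$ is selected.

A sequence of columns is a good table if, for every pattern, the accepted fraction of the table is within $q^{-2}$ of the accepted fraction of $\Sigma^s$.
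\end{definition}

\begin{lemma}\label{lemma:table}
There is a good table with $T=O(k^2q^{11})$ columns, where $T$ is a power of $q$, that is described by $O(T)$ bits. A random description is good with probability at least $1-2^{-(sq)^2}$, and the first good description can be found in $O(T)$ space.
\end{lemma}
\begin{proof}
There are at most $2^{(sq)^2}$ patterns. Sample by an expander walk with $b=s\log q$, $\varepsilon=q^{-2}$ and $\eta=2^{-2(sq)^2}$, and take a union bound over the patterns. This needs $O(q^4(sq)^2)=O(k^2q^{10})$ columns, which we round up to a power of $q$. An exhaustive search stores one description, one pattern and one column at a time, together with counters.
\end{proof}

Fix a good table. To sample from a nonempty set $U\subseteq S$, choose $a$ columns of the table independently and uniformly. Read each row of the resulting matrix as an integer $0\leq x<q^a$, and take the point of $U$ of rank $1+(x\bmod\size U)$ in the order of indices. In \Cref{lemma:sample}, we show that such a sample is enough for pruning.

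\begin{lemma}\label{lemma:sample}
Let $I$ be independent in $H(\rho,S)$, with $\size I\leq k$ and $U=U(I)\neq\emptyset$. With probability at least $1-2(a+1)/q$, scanning the sample from $U$ gives a set $I'$ with $\size{I'}=k+1$ or $\size{U(I')}\leq\size U/q$.
\end{lemma}
\begin{proof}
Let $u\in U$ be the point given by one more row, chosen uniformly from $\Sigma^a$. Since $q^a\geq\size U$, each point of $U$ has probability at least $1/(2\size U)$. Scan $u$ after the sample, and let $E$ be the event that $u$ is added.

Suppose first that all columns are uniform in $\Sigma^s$. The $s+1$ points are then independent and identically distributed. The set of points that can be added only shrinks during a scan, so the probability of adding the $i$th point does not increase with $i$. At most $k+1$ points are added, and therefore $\Pr[E]\leq(k+1)/(s+1)\leq q^{-2}$.

Now replace the columns by table columns, one at a time. Condition on $u$ and on all columns except the one being replaced. Associate with $(i,c)\in[s]\times\Sigma$ the point given by row $i$ when its missing symbol is $c$, and associate $u$ with $*$. Join two vertices if their points are within distance $\rho$, and let $j=k+1-\size I$. All these points lie in $U$, so $E$ occurs exactly when this pattern accepts the missing column. Each replacement thus increases $\Pr[E]$ by at most $q^{-2}$, and in the end $\Pr[E]\leq(a+1)q^{-2}$.

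Conditioned on any sample that violates the conclusion, $E$ has probability more than $1/(2q)$. Such samples therefore have probability at most $2(a+1)/q$.
\end{proof}

A \emph{seed} $\sigma$ lists the table columns for $4a$ samples. Thus $\sigma\in\Sigma^D$, where
\[
D=4a^2\log_qT=O(a^3).
\]
The procedure $\textsc{Test}(\sigma,\rho)$ starts with $I=\emptyset$ and has $4a$ phases. Phase $p$ samples from $U(I)$ using the $p$th part of $\sigma$, scans the sample and updates $U(I)$. It is skipped if $\size I=k+1$ or $U(I)=\emptyset$. The final set $I$ is a \emph{packing} if $\size I=k+1$, and a \emph{cover} if $\size I\leq k$ and $U(I)=\emptyset$. Otherwise the test \emph{fails}.

\begin{lemma}\label{lemma:test}
For at least half of the seeds $\sigma$, there is no $\rho\in[0,\infty]$ at which $\textsc{Test}(\sigma,\rho)$ fails.
\end{lemma}
\begin{proof}
Fix $\rho$. In a failed test no phase is skipped, and at most $a$ phases shrink $U(I)$ by a factor of $q$, because $n\leq q^a$. Hence at least $3a$ phases violate the conclusion of \Cref{lemma:sample}. The phases use independent parts of the seed, so this has probability at most
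\[
2^{4a}\bigl(2(a+1)/q\bigr)^{3a}=O(n^{-3}).
\]
The test depends on $\rho$ only through $H(\rho,S)$. A union bound over the at most $n^2$ different disk graphs completes the proof.
\end{proof}

\subsection{Finding the Radius}
To avoid losing an $\epsilon$ in the ratio, we use parametric search~\cite{megiddo}. It needs the following standard quantile summary~\cite{mp}.

\begin{lemma}\label{lemma:split}
Let $V$ be a nonempty multiset of reals, distributed so that each machine can enumerate its part. In $O(a)$ rounds and $O(aq^2)$ additional memory, we can deterministically find at most $q$ elements of $V$, called splitters, such that every open interval without a splitter contains at most $2(a+1)\size V/q$ elements of $V$.
\end{lemma}
\begin{proof}
Give each element weight $1$. A tree node with total weight $w>0$ passes up $q$ values of weight $w/q$ each. The $i$th is the least value at which the cumulative weight reaches $iw/q$. A leaf finds these values by repeated enumeration, without storing its part. The splitters are the values produced by the root.

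A node changes the weight of any half-line by at most $w/q$. So each of the at most $a+1$ levels changes it by at most $\size V/q$. An interval is a difference of two half-lines, and its final weight is zero if it has no splitter.
\end{proof}

\begin{algorithm}[h]
\caption{$\textsc{Fast}(\sigma)$}\label{alg:fast}
\begin{algorithmic}[1]
\Require{A seed $\sigma\in\Sigma^D$}
\Ensure{A certified solution, or $\bot$ as soon as any test fails}
\State{Set $\lo\gets0$ and $\hi\gets\infty$, and run \textsc{Test} at both radii.}
\For{$p=1,\ldots,4a$}
\State{$R\gets$ the sample of phase $p$ of $\textsc{Test}(\sigma,\lo)$, or $\emptyset$ if it is skipped}
\While{$V=\{\dist(u,v): u\in S,\ v\in R,\ \lo<\dist(u,v)<\hi\}\neq\emptyset$}
\State{Run \textsc{Test} at all splitters of the multiset $V$ in parallel.}
\State{Sort the distinct values among $\lo$, $\hi$ and the splitters.}
\State{$(\lo,\hi)\gets$ the first consecutive pair giving (packing, cover)}
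\EndWhile
\EndFor
\State{\textbf{return} the cover at $\hi$, the packing at $\lo$, and the radius $\hi$}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:fast}
\Cref{alg:fast} returns a certified solution for at least half of the seeds, and returns $\bot$ for the others. It takes $O(a^4)$ rounds and $O(akq^4)$ memory in addition to the input and the table.
\end{lemma}
\begin{proof}
By \Cref{lemma:test}, no test fails for at least half of the seeds. Consider an execution with no failed test. The test at $0$ gives a packing because $n>k$, and the test at $\infty$ gives a cover. So the required consecutive pair always exists, even though the outcome need not be monotone in the radius.

We claim that after iteration $p$, the first $p$ phases of $\textsc{Test}(\sigma,\rho)$ produce the same sets $I$ and $U(I)$ for all $\rho\in[\lo,\hi)$. By induction, $R$ is the sample of phase $p$ throughout the current interval, and this interval only shrinks. The new comparisons of phase $p$ have the form $\dist(u,v)\leq\rho$ with $v\in R$. When the \textbf{while} loop ends, none of these distances lies in $(\lo,\hi)$. Each comparison then has the same result for all $\rho\in[\lo,\hi)$, which proves the claim.

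Consequently, the distances within the final packing exceed every $\rho\in[\lo,\hi)$. They are at least $\hi$, so $\hi$ is finite and the output is certified.

Initially $\size V\leq ns\leq q^{2a+2}$. By \Cref{lemma:split}, each iteration of the \textbf{while} loop divides $\size V$ by at least $\sqrt q$, so the loop has $O(a)$ iterations. In each phase of a test, the first machine fetches the sample, scans it and broadcasts $I$. A test therefore takes $O(a^2)$ rounds and $O(aqs)$ memory. At most $q$ tests run at once, and the bounds follow.
\end{proof}

\subsection{Decodable Hash Functions}
Next, we need hash functions for which only a few strings can have unusually bad hash values. \Cref{lemma:hash} is a soft-decision decoding statement of the kind studied by Ta-Shma and Zuckerman~\cite{tz}. We prove it with Sudan's interpolation method~\cite{sudan}. From here through \Cref{thm:general}, $q\geq2$ may be any power of two.

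\begin{lemma}\label{lemma:hash}
For $\Lambda\geq1$ and $0<\varepsilon\leq1/2$, there are a number $M=(q\log(2\Lambda)/\varepsilon)^{O(1)}$ and an explicit family $\mathcal H$ of at most $\Lambda M$ functions from binary strings of length at most $\Lambda$ to $\Sigma$ with the following property. For every $W:\mathcal H\times\Sigma\to[0,1]$, at most $M$ strings $y$ satisfy
\begin{equation}\label{eq:bad}
\avg_{h\in\mathcal H}W(h,h(y))>\avg_{h\in\mathcal H,\,c\in\Sigma}W(h,c)+\varepsilon.
\end{equation}
Given $W$, they can be listed in time $\poly(\Lambda M)$ and space $O(\Lambda^2M)$.
\end{lemma}
\begin{proof}
Let $B=\lceil2q/\varepsilon^2\rceil$ and $e=\lceil4B/\varepsilon\rceil$. Let $\mathbb F$ and $\mathbb K$ be the smallest fields of characteristic two with
\[
Q:=\size{\mathbb F}\geq4e\Lambda/\varepsilon\qquad\text{and}\qquad\size{\mathbb K}\geq B\log Q.
\]
For $w\in\mathbb F$, let $p_w$ be the polynomial whose coefficients are the $\log Q$ bits of $w$. For $\alpha,\beta\in\mathbb K$, let $G_{\alpha,\beta}(w)$ be the first $\log q$ bits of $\beta p_w(\alpha)$. If $w\neq w'$, then $p_w(\alpha)=p_{w'}(\alpha)$ with probability at most $1/B$. For any other $\alpha$, a random $\beta$ gives a collision with probability $1/q$. The collision probability is thus at most $1/q+1/B$.

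Let $f_y$ be the polynomial whose coefficients are the bits of $y$ followed by a leading $1$. The map $y\mapsto f_y$ is injective and $\deg f_y\leq\Lambda$. The family $\mathcal H$ consists of the $Q\size{\mathbb K}^2$ functions, counted with multiplicity,
\[
h_{x,\alpha,\beta}(y)=G_{\alpha,\beta}(f_y(x)),\qquad x\in\mathbb F,\quad\alpha,\beta\in\mathbb K.
\]
Given $W$, define
\[
\Gamma_x(w)=\avg_{\alpha,\beta}\Bigl(W\bigl(h_{x,\alpha,\beta},G_{\alpha,\beta}(w)\bigr)-\avg_cW(h_{x,\alpha,\beta},c)\Bigr)
\]
and $Y_x=\{w\in\mathbb F:\Gamma_x(w)>\varepsilon/2\}$. If $\size{Y_x}\geq B$, the leftover hash lemma bounds the average of $\Gamma_x$ over $Y_x$ by $\frac12\sqrt{2q/B}\leq\varepsilon/2$, a contradiction. Hence $\size{Y_x}<B$.

Find a nonzero polynomial $\Psi(X,Y)$ over $\mathbb F$, of degree at most $\varepsilon Q/4$ in $X$ and at most $e$ in $Y$, that vanishes at all $(x,w)$ with $w\in Y_x$. It exists because there are more than $BQ$ coefficients and fewer than $BQ$ homogeneous linear constraints.

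If $y$ satisfies \eqref{eq:bad}, then $\avg_x\Gamma_x(f_y(x))>\varepsilon$. Since $\Gamma_x\leq1$, we have $f_y(x)\in Y_x$ for more than $\varepsilon Q/2$ values of $x$. These are roots of $\Psi(X,f_y(X))$, whose degree is at most $\varepsilon Q/4+e\Lambda\leq\varepsilon Q/2$. Therefore $Y-f_y(X)$ divides $\Psi$, and there are at most $e$ such strings.

Gaussian elimination finds $\Psi$ while storing $O(e^2Q^2)$ field elements. The algorithm of Roth and Ruckenstein~\cite{rr} finds all factors $Y-f(X)$ with $\deg f\leq\Lambda$ in $Q^2\poly(e,\log Q)$ time, and hence in that much space. Finally, we test \eqref{eq:bad} for each string obtained.
\end{proof}

\subsection{The Canonical Solution}
The remaining argument does not use the metric, so we state it for any search problem.

\begin{definition}[Slow and Fast Solvers]
A slow solver assigns to each input a transcript $z_1,\ldots,z_K$ of $\lambda$-bit words that determines a valid solution. It has two deterministic operations. Given $z_1,\ldots,z_j$, \textsc{Next} returns $z_{j+1}$. Given a string, \textsc{Check} decides whether it equals $z_1\cdots z_j$ for some $j$.

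A fast solver is a deterministic operation $\textsc{Fast}(\sigma)$, for $\sigma\in\Sigma^D$, that returns a valid solution or $\bot$. On every input, at most half of the seeds give $\bot$.

A batch is a set of calls to these operations that are made in parallel.
\end{definition}

Assume $K,D\geq2$ and fix an integer $g\geq2$. Build a tree of intervals with root $[K]$. Each interval $v$ with $\size v>1$ is split into at most $g$ consecutive intervals of length at most $\lceil\size v/g\rceil$. The height is at most $\ell=\lceil\log_gK\rceil$.

For an inner node $v$, let $\mathcal H_v$ be the family of \Cref{lemma:hash} with $\Lambda=\lambda\size v$ and $\varepsilon=1/(7D)$. For a child $u$ of $v$, let
\[
y_u=z_{\min v}\cdots z_{\max u}
\]
be the part of the transcript from the beginning of $v$ to the end of $u$.

\begin{definition}[Canonical Solution]
A candidate is a tuple $(v,h,u_1,\ldots,u_D)$, where $v$ is an inner node, $h\in\mathcal H_v$, and $u_1,\ldots,u_D$ are children of $v$. Its seed is $h(y_{u_1})\cdots h(y_{u_D})$, and its time is the largest element of $u_1\cup\cdots\cup u_D$. It succeeds if \textsc{Fast} returns a solution on its seed.

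Order the candidates by time, breaking ties in a fixed way. The canonical solution is the solution of the first successful candidate. If no candidate succeeds, it is the solution of the slow solver.
\end{definition}

This definition involves no randomness, but it refers to the whole transcript. \Cref{alg:stable} uses randomness to learn enough of the transcript quickly. For a string $\tau$ of at most $D$ symbols, let $\fail(\tau)$ be the fraction of the seeds beginning with $\tau$ that give $\bot$. We estimate it by calling \textsc{Fast} on random completions of $\tau$.

The global variable $j$ is the length of the known prefix of the transcript. A call $\textsc{Advance}(v)$ starts with $j+1\in v$. It either returns with $j=\max v$ or is ended by \textbf{stop}, which ends all active calls of \textsc{Advance} and resumes at line~\ref{line:eval}. We call an iteration of the outer loop a \emph{pass}.

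\begin{algorithm}[h]
\caption{Computing the Canonical Solution}\label{alg:stable}
\begin{algorithmic}[1]
\State{$j\gets0$}
\Loop
\State{\Call{Advance}{$[K]$}}
\State{Run \textsc{Fast} on the seeds of all candidates of time at most $j$.}\label{line:eval}
\If{one of them succeeds}
\State{\textbf{return} the solution of the first successful candidate}
\EndIf
\If{$j=K$}
\State{\textbf{return} the solution of the slow solver}
\EndIf
\EndLoop
\Statex
\Procedure{Advance}{$v$}
\If{$v$ is a leaf}
\State{Compute $z_{j+1}$ with \textsc{Next}, increase $j$ by $1$, and \textbf{return}.}
\EndIf
\State{$\tau_h\gets$ the empty string, for all $h\in\mathcal H_v$}
\For{$i=1,\ldots,D$}
\State{$W(h,c)\gets$ an estimate of $\fail(\tau_hc)$, for all $h\in\mathcal H_v$ and $c\in\Sigma$}
\State{$\mathcal Y\gets$ the strings that satisfy \eqref{eq:bad} for $\mathcal H_v$ and $W$}
\State{Run \textsc{Check} on $z_1\cdots z_{(\min v)-1}\,y$, for all $y\in\mathcal Y$.}
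\State{If a longer prefix is confirmed, keep the longest and update $j$.}\label{line:jump}
\If{$j=\max v$}
\State{\textbf{return}}
\EndIf
\State{$u\gets$ the child of $v$ that contains $j+1$}
\State{\Call{Advance}{$u$}}
\State{Append $h(y_u)$ to $\tau_h$, for all $h\in\mathcal H_v$.}
\EndFor
\State{\textbf{stop}}
\EndProcedure
\end{algorithmic}
\end{algorithm}

In \Cref{lemma:stable}, we show that the estimates cannot affect the output. In \Cref{lemma:progress}, we show that accurate estimates make one pass enough.

\begin{lemma}\label{lemma:stable}
Every execution of \Cref{alg:stable} returns the canonical solution.
\end{lemma}
\begin{proof}
The known prefix is extended only through \textsc{Next} and \textsc{Check}, so it is always correct. It determines the seeds of all candidates of time at most $j$, and these candidates form an initial segment of the order. If one of them succeeds, the first to do so is the first successful candidate overall. If none succeeds and $j=K$, there is no successful candidate.

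A call of \textsc{Advance} that returns has increased $j$, and \textbf{stop} is reached only after some call has returned. Hence every pass increases $j$, and there are at most $K$ passes.
\end{proof}

\begin{lemma}\label{lemma:progress}
If all estimates in a pass have error at most $\varepsilon$, the algorithm ends in that pass.
\end{lemma}
\begin{proof}
If the call at the root returns, then $j=K$ and we are done. Otherwise, some call $\textsc{Advance}(v)$ reaches \textbf{stop}. Let $\Phi_i=\avg_{h\in\mathcal H_v}\fail(\tau_h)$ after $i$ iterations of that call. We have $\Phi_0\leq1/2$.

Consider iteration $i$ and the child $u$ chosen in it. If $y_u$ were in $\mathcal Y$, line~\ref{line:jump} would have made $j\geq\max u$, contrary to $j+1\in u$. So $y_u$ does not satisfy \eqref{eq:bad}. Since $\avg_c\fail(\tau c)=\fail(\tau)$, we obtain
\[
\Phi_i\leq\avg_hW(h,h(y_u))+\varepsilon\leq\avg_{h,c}W(h,c)+2\varepsilon\leq\Phi_{i-1}+3\varepsilon.
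\]
Thus $\Phi_D\leq1/2+3/7<1$. After $D$ iterations, every $\tau_h$ is the seed of a candidate of time at most $j$, and $\fail(\tau_h)$ is $0$ or $1$. One of these candidates therefore succeeds in line~\ref{line:eval}.
\end{proof}

\begin{theorem}\label{thm:general}
Given a slow solver, a fast solver and $0<\eta\leq1/2$, \Cref{alg:stable} always returns the canonical solution. Each pass is the last with probability at least $1-\eta$. A pass consists of $O(D^{\lceil\log_gK\rceil})$ batches, each with at most
\[
\lambda K\,g^D\,\bigl(qD\log(\lambda K/\eta)\bigr)^{O(1)}
\]
calls, where the exponent is an absolute constant.
\end{theorem}
\begin{proof}
A pass makes at most $D^i$ calls of \textsc{Advance} at depth $i$. A call uses at most $2D$ batches of its own at an inner node, and one at a leaf. This gives $O(D^\ell)$ batches.

Let $M$ be the bound of \Cref{lemma:hash} for $\Lambda=\lambda K$. A pass computes $J=O(D^\ell\lambda KMq)$ estimates. By Hoeffding's inequality, $O(D^2\log(J/\eta))$ fresh completions for each estimate make all of them accurate to within $\varepsilon$, with probability at least $1-\eta$. \Cref{lemma:stable,lemma:progress} now give the first two statements.

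A batch of estimates concerns at most $\lambda KMq$ pairs $(h,c)$, and a batch of checks has at most $M$ calls. The intervals at each depth are disjoint, so there are at most $\ell\lambda KMg^D$ candidates. Since $\ell\leq\lceil\log K\rceil$, all batches have the stated size.
\end{proof}

We now apply this to $k$-center.

\begin{theorem}\label{thm:main}
For every constant $\delta>0$, metric $k$-center has a permutation-stable $2$-approximation algorithm with $O(n/L+k^2n^\delta)$ memory per machine. On every input, it takes $O(1)$ rounds in expectation and with probability at least $1-1/n$. Given the table of \Cref{lemma:table}, its local computations take polynomial time.
\end{theorem}
\begin{proof}
The fast solver is \Cref{alg:fast}. The slow solver is Gonzalez's algorithm, whose transcript consists of $K=k+1$ indices of $\lambda=\lceil\log n\rceil$ bits. To check a sequence of indices, the first machine fetches and broadcasts its points, and then obtains the farthest point from each prefix in parallel. The sequence is correct exactly when it starts with the first point and each later point is the farthest one from those before it. \textsc{Next} is one such maximum. Both operations take $O(a)$ rounds and $O(aqk)$ memory.

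The first machine runs \Cref{alg:stable} with $\eta=1/n$ and $g=\lceil q^{1/D}\rceil$. Both solvers give certified solutions, so the canonical solution is a $2$-approximation.

We have $g^D\leq2^Dq$, and $\ell\leq aD$ because $K\leq q^a$. By \Cref{thm:general,lemma:fast}, a pass takes $O(a^4D^{aD})$ rounds, which is a constant. Each pass is the last with probability at least $1-1/n$.

For large $n$, both $2^D$ and $\log n$ are at most $q$. A batch then has $kq^{O(1)}$ calls, each using $kq^{O(1)}$ memory. The table and the decoding of \Cref{lemma:hash} use $k^2q^{O(1)}$ memory. None of these exponents depends on $a$, so the additional memory is $O(k^2q^{c_0})$ for an absolute constant $c_0$. Since $q<2n^{1/a}$, the choice $a=\lceil c_0/\delta\rceil$ proves the theorem.
\end{proof}

After the initial routing, a pass communicates $O(Lk^2n^\delta)$ words. The total memory is linear when $k^2n^\delta=O(n/L)$. The number of rounds in a pass is $2^{\poly(1/\delta)}$. For $k=n^{o(1)}$, the interval tree has height one and this number is $O(\delta^{-7})$.

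\section{Lower Bounds}\label{sec:lower}
We prove the lower bounds in a stronger model. In each round, the algorithm asks for a set of distances, knowing all earlier answers. Its computation is unrestricted and may use any fixed table. An MPC round with $L$ machines of memory $m$ is simulated by asking for the at most $Lm^2$ distances between points that share a machine.

The first proof treats points with many queries separately, as do the adversaries for $1$-median~\cite{chang} and dynamic $k$-center~\cite{bateni}. We put all such points of a round into a constant number of clusters.

\begin{theorem}\label{thm:det}
Fix $0<\beta<1$ and $c=\lceil2/\beta\rceil$. Let $n$ be large and $c(t+2)\leq k\leq n/8$. A deterministic $k$-center algorithm that makes at most $n^{2-\beta}/(8k)$ queries in $t$ rounds has approximation ratio at least $3$.
\end{theorem}
\begin{proof}
Let $\Delta=n^{1-\beta}/k$. Initially all points are \emph{active} and all distances are undetermined. The adversary \emph{retires} a set $A$ of active points as follows.
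\begin{enumerate}
\item Choose a set $Z$ of at most $c$ active points such that every point of $A\setminus Z$ has an undetermined distance to some point of $Z$. For each point of $A\setminus Z$, set one such distance to $1$.
\item Set the other undetermined distances within $A\cup Z$ to $2$. Set the undetermined distances from $A\cup Z$ to the other active points to $3$.
\item Call $A\cup Z$ a \emph{group}, and make its points inactive.
\end{enumerate}
In each round, the adversary first retires the active points that occur in more than $\Delta$ queries, including those of the current round. It then answers every query that is still undetermined with $2$. After the algorithm outputs its centers, the adversary retires the active centers, and finally all remaining points.

Every determined distance between two active points equals $2$, and each active point has at most $\Delta$ such distances. At most $n/4$ points occur in more than $\Delta$ queries. So at least $n-n/4-k-c(t+1)\geq n/2$ points are active before each retirement. A set of $c$ independently chosen random active points fails the requirement of step~1 for a given point with probability at most $(2\Delta/n)^c\leq2^cn^{-2}<1/n$. Hence $Z$ always exists.

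With distances in $\{1,2,3\}$, only a triangle with sides $1,1,3$ can violate the triangle inequality. Pairs at distance $1$ lie in the same group, and groups have diameter at most $2$. So the distances form a metric. The sets $Z$ contain at most $c(t+2)\leq k$ points in total, which gives $r^*=1$.

Each output center is at distance $3$ from all but at most $\Delta$ points of the last group. That group has at least $n/2>k\Delta$ points, so one of them is at distance $3$ from every output center.
\end{proof}

If $Lm=O(n)$ and $k^2m\leq n^{1-2\beta}$, then $k$ rounds of MPC make $O(n^{2-2\beta}/k)$ queries. A ratio below $3$ therefore needs $\Omega(k)$ deterministic rounds. For example, this holds for $m=\sqrt n$ and $k=n^{1/10}$, where \Cref{thm:main} takes $O(1)$ rounds.

The algorithm of~\cite{ag} is deterministic, has at most four rounds, and evaluates distances only within machines. For $L=\sqrt n$ and constant $k$, it makes $O(n^{3/2})$ queries. \Cref{thm:det} with $\beta=1/3$ shows that its ratio is at least $3$ for $k\geq36$, so the guarantee stated there does not hold.

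Next, we show that the canonical solution cannot be replaced by the output of a sequential algorithm. The proof is a pointer-chasing argument.

\begin{theorem}\label{thm:lex}
Let $k\geq2$ divide $n$. There is a distribution on ordered metrics on which the first $k$ points of Gonzalez's algorithm form the lexicographically first maximal independent set of $H(1,S)$. A randomized algorithm with $k-2$ rounds and $Q$ queries outputs this set with probability at most $Qk^2/n^2+k/n$.
\end{theorem}
\begin{proof}
Split the points into $k$ consecutive layers of size $n/k$. Let $v_1$ be the first point, and choose $v_i$ uniformly and independently from layer $i$ for $i\geq2$. Points in the same or consecutive layers are at distance $1$, except for the special pairs $\{v_i,v_{i+1}\}$. All other distances are $2$. Both sets in the statement equal $\{v_1,\ldots,v_k\}$.

Fix the random bits. Consider a modified execution, cut off after $Q$ queries, in which round $j$ is answered as if only the pairs with $i\leq j$ were special. Its queries in round $j$ depend only on $v_1,\ldots,v_j$. Each of them is a special pair with $i>j$ with probability at most $(k/n)^2$. If this never happens, the modified and real executions agree. The output of the modified execution does not depend on $v_k$, so it is correct with probability at most $k/n$.
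\end{proof}

\section{Other Models}\label{sec:other}
\Cref{thm:general} applies wherever a proposed transcript can be checked in a few rounds. We give two examples.

\begin{corollary}\label{cor:comm}
Suppose a two-party search problem on $N$-bit inputs has a deterministic protocol with $K$ bits and any number of rounds. Suppose it also has an $r$-round public-coin protocol with $c$ bits that gives both parties a valid solution or, with probability at most $1/4$, the answer $\bot$. For every constant $\delta>0$, it has a zero-error pseudo-deterministic public-coin protocol with $O(r)$ rounds and $O(KcN^\delta)$ bits in expectation.
\end{corollary}
\begin{proof}
We may assume $2\leq K\leq2N$. The slow solver is the deterministic protocol, with $\lambda=1$. A check costs two bits, since each party can verify the bits it would have sent. By Newman's argument~\cite{newman}, any sufficiently large number $\Theta(N)$ of seeds gives a fast solver. Choose a large constant $D$, with $q=\Theta(N^{1/D})$ and $g=\lceil q^{1/D}\rceil$. Both parties run \Cref{alg:stable} with public coins and $\eta=1/2$. A pass has $O(1)$ batches of $KN^{O(1/D)}$ calls.
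\end{proof}

Carolan, Gilani and Vempati~\cite{cgv} separated randomized and deterministic query rounds for total functions when both algorithms make $p$ queries per round. Their Conjecture~7 says that such gaps disappear with polynomially more parallelism. It states that a total Boolean function computed in $t$ rounds of $p$ quantum queries can be computed in $\poly(t)$ rounds of $\poly(p)$ deterministic queries. \Cref{cor:query} disproves this using only classical randomness.

\begin{corollary}\label{cor:query}
For every large power of two $N$, there is a total Boolean function on $O(N\log N)$ bits that a zero-error algorithm computes in an expected $O(\log\log N)$ rounds of $N^{o(1)}$ queries. A deterministic algorithm with $N^{1/3}$ queries per round needs at least $\log N$ rounds to compute it.
\end{corollary}
\begin{proof}
Fix a $3$-CNF formula with $N$ variables and $cN$ clauses, where $c$ is a large constant power of two, with the following properties. Every assignment falsifies at least $1/16$ of the clauses, and a decision tree that finds a falsified clause has depth $\Omega(N)$. A random formula has the first property by a Chernoff bound and a union bound. It has the second because its resolution refutations have size $2^{\Omega(N)}$~\cite{cs}, and such a decision tree gives a refutation of at most its own size~\cite{lnnw}.

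The input consists of an assignment and an array $\pi:[N]\to[N]$. Let $K=\log N$, $z_0=1$ and $z_j=\pi(z_{j-1})$. A valid solution is either a falsified clause or the value $z_K$. The slow solver has transcript $z_1,\ldots,z_K$, and the fast solver tries $11$ random clauses. Each operation takes one round of $O(\log^2N)$ queries.

Apply \Cref{thm:general} with $\log q=\lceil\log N/\log\log N\rceil$, $D=O(\log\log N)$, $g=K$ and $\eta=1/2$. The canonical solution is a total function with $O(\log N)$ output bits. It is computed in an expected $O(D)$ rounds of $N^{o(1)}$ queries.

Now consider a deterministic algorithm with $K-1$ rounds of $\sqrt N$ queries. It makes $o(N)$ queries, so an adversary can answer those about the assignment without falsifying any clause. In round $j$, the adversary sets $\pi(z_{j-1})$ to a cell $z_j$ that is not yet on the chain and is not queried in rounds $1,\ldots,j$. Other newly queried cells get the value $1$. At the end, no clause is known to be false and $\pi(z_{K-1})$ is undetermined. The output is therefore invalid for some completion of the input.

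If every bit of the canonical solution could be computed in $K-1$ rounds of $N^{1/3}$ queries, computing all bits in parallel would contradict this. One of these bits is the required function.
\end{proof}

\section{Conclusion and Open Problems}
We showed that metric $k$-center has a constant-round MPC algorithm with ratio $2$ whose output is fixed by the ordered input. Such an algorithm must use randomness, and its output must sometimes differ from the greedy solution. Ours uses the greedy centers as a source of seeds, and decodes these centers when the seeds fail.

Three questions remain. Can the table of \Cref{lemma:table} be avoided, or constructed deterministically in polynomial time? Can the additional memory be reduced to $O(kn^\delta)$? Can a permutation-stable algorithm use only $O(1/\delta)$ rounds?

\end{document}
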